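\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}

\begin{document}
\begin{frontmatter}

\title{Exact Optimization of Controlled Stochastic Automata Is Undecidable
for Every Non-Exponential Activity-Time Law on $(0,\infty)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controlled stochastic automata (CSAs) are the semantic model of controlled
stochastic activity networks. With exponential activity times, a finite CSA
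reduces to a continuous-time Markov decision process. Its optimal discounted
reward solves a linear program and is attained by a memoryless policy. We
show that exact optimization is lost under every other law.

Fix any non-exponential law $F$ on $(0,\infty)$. Let each activity either have
law $F$ or be exponential, and let policies observe completion times but not
outstanding requirements. We prove three results. First, if activities may be
paused, it is undecidable whether the optimal total or discounted reward is
positive. One finite automaton and one reduction work for all $F$, and only
the rewards vary. Second, there is one finite automaton with pausing and with
fixed rewards in which, for every computable non-exponential $F$ and every
rational discount rate, an optimal policy exists but no computable policy is
optimal. Third, the optimal reward over a finite horizon $T$ has an
undecidable threshold problem even when all processing rates equal one,
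provided that $F$ does not have constant hazard rate on $[0,T)$.

No density or moment assumption is needed. The results apply, for example, to
the Erlang law with two phases, for which the uncontrolled model is a finite
Markov chain. They do not exclude approximation to a given additive error.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The controller of a dependable real-time system decides which job to serve,
which component to repair, and when to abandon a request, while several
activities of random duration are in progress. \emph{Stochastic activity
networks} (SANs) \cite{MMS} are an established language for such systems.
Movaghar \cite{Mov} added control actions and control-dependent processing
rates to SANs and gave the resulting networks a semantics in terms of
\emph{controlled stochastic automata} (CSAs).

When all activity times are exponential, a CSA projects onto a
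continuous-time Markov decision process (CTMDP) \cite{Mov}, and classical
synthesis methods apply \cite{Put}. For other laws, \cite{Mov} notes that
this projection need not exist. Two questions are left open. For which laws
does exact optimization survive in some other form? And how high in the
hierarchy of memoryless, finite-memory, stack-augmented, and tape-augmented
policies must one go to find an optimal controller?

In this paper, we show that exact optimization survives for no
non-exponential law on $(0,\infty)$. We also show that, for every computable
such law, even a Turing machine with access to all completion times may be
unable to act optimally.

\subsection{Motivation from Dependability Modeling}

Repair times, execution times, and component lifetimes are rarely
exponential. One would nevertheless expect a tractable class between the
exponential law and arbitrary laws. Phase-type laws are the natural
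candidate, since adding the phases to the state turns an uncontrolled model
into a finite Markov chain.

A controller, however, does not see phases. It sees how long each activity
has been processed. Our results show that this difference is decisive. Any
dependence of the remaining requirement on elapsed processing, however
slight, allows an optimization problem to encode computation.

\subsection{Overview of the Approach}

\textbf{1. Ages as stored numbers.}
The controller cannot choose a delay, but it can stop whenever it dislikes
the delay that occurred. On the runs that it continues, the age of a paused
activity therefore stores a number of its choice. The automaton can read this
number once, by racing the activity against an exponential one. We show that,
for every non-exponential law, differences of such readings approximate all
points of an interval around zero.

\textbf{2. Random audits.}
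Two activities of the same age give independent readings. A quadratic form in
the stored numbers can thus be paid as an expected reward. The controller
submits a sequence of vectors. The automaton occasionally charges it for the
squared deviation from a linear recurrence, and pays a bonus if the sequence
ends in a solution of a correspondence problem.

\textbf{3. Activities that cannot be paused.}
At unit rates, stored numbers drift in a way that depends on $F$. We use
smoothed readings, which are twice differentiable for every $F$, and force
successive time intervals to grow geometrically. The finite horizon then
makes the relative errors summable. An undecidable problem about nonnegative
matrices tolerates these errors.

\subsection{Contributions}

Throughout, $F$ is a fixed law on $(0,\infty)$, each activity has law $F$ or
is exponential, and policies observe the timed history but not the
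outstanding requirements.
\begin{enumerate}
\item \emph{Decidability singles out the exponential law}
(Theorem~\ref{thm:main}). For every non-exponential $F$, the threshold
problem for optimal total or discounted reward is undecidable. This holds for
one automaton, independent of $F$, with $25$ activities and processing rates
in $\{0,1,2\}$. For exponential $F$ and rational data the problem is
decidable.

\item \emph{Optimal policies can be noncomputable} (Theorem~\ref{thm:policy}).
In one automaton with fixed rewards and rates in $\{0,1,2\}$, optimal
policies exist but none is computable. This holds for every computable
non-exponential $F$ and every rational discount rate, even if policies may
randomize and need only halt almost surely.

\item \emph{A finite horizon and unit rates do not restore decidability}
(Theorem~\ref{thm:finite}). If $F$ does not have constant hazard rate on
$[0,T)$, the threshold problem for the optimal reward over $[0,T]$ is
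undecidable for a fixed automaton, depending on $F$ and $T$, in which every
processing rate is one.
\end{enumerate}

\subsection{Organization of the Paper}

Section~2 reviews related work. Section~3 fixes the model and gives two
auxiliary lemmas. Section~4 treats total and discounted rewards and the
computability of policies. Section~5 treats finite horizons. Section~6
concludes.

\section{Related Work}

\subsection{CTMDPs, GSMPs, and GSMDPs}

Finite discounted CTMDPs are solvable by linear programming \cite{Put}.
Their time-bounded reachability problem is decidable assuming Schanuel's
conjecture \cite{MSS}. The timing mechanism of a CSA is that of a generalized
semi-Markov process (GSMP) \cite{Mat}. Younes and Simmons \cite{YS}
introduced the corresponding decision processes (GSMDPs) and solved them
approximately by phase-type expansion. Br\'azdil et al.\ studied qualitative
objectives in games with such timing \cite{BKKKR}, and the instability caused
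by fixed delays \cite{BKKR}. D'Argenio et al.\ \cite{DGHS} separated
scheduler classes by the timing information available to them. We know of no
published undecidability result for fully observed control with Erlang
activity times, or for all non-exponential laws.

\subsection{Stochastic Timed Games}

The closest undecidability results concern stochastic timed games. Bouyer and
Forejt \cite{BF} treated two players and chance. Akshay et al.\ \cite{ABKMT}
treated one player and chance, and, under a time bound, two players and
chance. We borrow the idea of checking a simulation step at random and
charging a quadratic loss for an error, as in \cite{ABKMT}. In those games, a
player chooses real delays, guards test clocks exactly, and the reduction
selects convenient delay laws. Here the controller has finitely many actions,
there are no clock guards, and $F$ is arbitrary.

\subsection{Probabilistic Automata and Partial Observation}

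Undecidability for partially observable decision processes \cite{MHC} and for
comparisons of semi-Markov processes \cite{PFBLM} is inherited from
probabilistic automata, where matrices act on a distribution over hidden
states. A CSA has no such mechanism. Its state is visible, and its hidden
requirements are conditionally independent, each with a law determined by one
age. We do use standard algebraic tools from that literature: the matrix
encoding of correspondence problems \cite{Pat}, Kronecker squares \cite{BC},
and the creation of a gap by repetition \cite{CL}.

\section{Stochastic Models}

We recall the model of \cite[Section~5]{Mov} in the form that we need. Let
$X$ have law $F$ and put $S(x)=\Pr(X>x)$. We always assume that
$0<X<\infty$ almost surely, so that $S(0)=1$. We write $|\cdot|$ for the
Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $z^{(j)}$ for the
$j$-th coordinate of a vector $z$.

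\subsection{Model Structure}

\begin{definition}[CSA over $F$]
A \emph{CSA over $F$} consists of:
\begin{itemize}
\item finite sets $Q$, $\Sigma$, and $C$ of states, activities, and control
actions;
\item a rational initial distribution $\nu_0$ on $Q$;
\item rational transition probabilities $P(q,a,c,q')$, whose sum over $q'$ is
one if $c$ is admissible for $a$ at $q$ and zero otherwise;
\item for each activity, a requirement law that is either $F$ or exponential
with mean one;
\item rational processing rates $\rho(q,a,c)\ge0$; and
\item a reactivation predicate $\Pi(q,a)$.
\end{itemize}
Activities assigned the law $F$ are called \emph{$F$-activities}. The CSA is
\emph{unit-rate} if all processing rates equal one.
\end{definition}

\subsection{Model Behavior}

An activity is enabled at $q$ if it has an admissible control there. It draws
an independent requirement when it becomes enabled, when it completes and
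stays enabled, or when a state with $\Pi(q,a)$ true is entered. Its
\emph{age} is the processing accumulated since that draw.

On entering $q$, the controller assigns an admissible control $b(a)$ to every
enabled activity $a$. The age of $a$ then grows at rate $\rho(q,a,b(a))$. An
activity with rate zero is \emph{paused}. The first activity $a$ whose age
reaches its requirement completes, and the next state is drawn from
$P(q,a,b(a),\cdot)$. A state with no enabled activity is absorbing. The rule
for simultaneous completions has no effect in our constructions.

\subsection{Policy Types}

A \emph{policy} chooses the assignment $b$, possibly at random, as a
measurable function of the past states, completed activities, executed
actions, and completion times. This is the full-observation history of
\cite{Mov}. In our constructions only one activity ever has a choice of
controls, so the product-form convention of \cite{Mov} is no restriction.

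The history constrains an outstanding requirement only by showing that it
exceeds the current age. Given the history, the remaining requirements are
therefore independent, and for an $F$-activity of age $x$,
\begin{equation}\label{eq:residual}
\Pr(\text{remaining requirement}>u)=S(x+u)/S(x).
\end{equation}

The next definition gives a timed analogue of the tape-augmented policies of
\cite{Mov}.

\begin{definition}[Computable policies and laws]
A policy is \emph{computable} if it is implemented by a Turing machine that
receives the discrete part of the history, has access to the binary
expansions of the times between completions and to fair random bits, and
halts at every decision with probability one. The law $F$ is
\emph{computable} if $\E f(X)$ can be computed to any given precision from a
description of a bounded, continuous, piecewise linear function $f$ with
finitely many rational pieces.
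\end{definition}

\subsection{Reward Models}

A reward function $r$ assigns a rational number to each transition
$(q,a,c,q')$. Let $Y_n$ be the reward of the $n$-th completion and $T_n$ its
time. For a discount rate $\alpha\ge0$ and a horizon $T>0$, put
\[
V_\alpha=\sup_\pi\E^\pi\sum_n e^{-\alpha T_n}Y_n,
\qquad
V^T=\sup_\pi\E^\pi\sum_{n:\,T_n\le T}Y_n .
\]
For $\alpha=0$ we consider only automata whose expected number of completions
is bounded uniformly over policies. The \emph{threshold problem} asks, given
a CSA over $F$, a reward function, and a rational number, whether the value
exceeds that number. The law $F$ and the parameter $\alpha$ or $T$ are fixed.
The following fact is standard.

\begin{proposition}[The Markovian case]\label{prop:markov}
If $F$ is exponential with rational rate and $\alpha$ is rational, then
$V_\alpha$ is a rational number that can be computed exactly, and a
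deterministic memoryless policy attains it.
\end{proposition}

\begin{proof}
Under an assignment $b$, each activity $a$ completes at a constant rational
rate $\mu_a$. The discounted probability that $a$ completes next is
$\mu_a/(\alpha+\sum_{a'}\mu_{a'})$, taken as zero if $\mu_a=0$. On the
reachable states this defines a finite transient Markov decision process with
rational data, which is solved by linear programming \cite{Put}.
\end{proof}

\subsection{Two Auxiliary Lemmas}

For indexed matrices $A_i$ and a word $w=i_1\cdots i_n$, write
$A_w=A_{i_n}\cdots A_{i_1}$. The empty word gives the identity.

\begin{lemma}[Matrix encoding]\label{lem:pcp}
Let $\K$ be a recursively enumerable set of positive integers. There are
nonnegative integer $3\times3$ matrices
$A_{\rm in},A_{\rm end},A_1,\dots,A_m$ and a nonnegative integer vector $v$
with the following property. Put $v_k=A_{\rm end}A_{\rm in}^kv$ for $k\ge1$.
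For every $w\in\{1,\dots,m\}^*$, the vector $A_wv_k$ has the form
$(y_1,y_2,1)$ with $y_1,y_2\ge1$. Moreover, $k\in\K$ if and only if
$y_1=y_2$ for some $w$.
\end{lemma}

\begin{proof}
Take a Turing machine with initial state $q_0$ that accepts $1^k$ exactly
when $k\in\K$. The reduction to the modified Post correspondence problem
\cite[Section~5.2]{Sip} gives pairs of words $(u_i,u_i')$, $1\le i\le m$,
independent of $k$, such that $k\in\K$ if and only if
\[
\#\,u_{i_1}\cdots u_{i_n}=\#q_01^k\#\,u'_{i_1}\cdots u'_{i_n}
\]
for some $i_1,\dots,i_n$. Regard the letters as distinct nonzero digits in a
base $b$. The value $\langle u\rangle$ of a word then determines the word.
As in \cite{Pat}, the matrix
\[
A(u,u')=\begin{pmatrix}
b^{|u|}&0&\langle u\rangle\\ 0&b^{|u'|}&\langle u'\rangle\\ 0&0&1
\end{pmatrix}
\]
appends $u$ and $u'$ to the words encoded in the first two coordinates. Take
$A_i=A(u_i,u_i')$, $A_{\rm in}=A(\varepsilon,1)$,
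$A_{\rm end}=A(\varepsilon,\#)$, and
$v=(\langle\#\rangle,\langle\#q_0\rangle,1)$.
\end{proof}

Our controllers can hit their targets only approximately, and they pay for an
error before learning whether later rounds will succeed. The next lemma shows
that it suffices to be much more exacting in earlier rounds.

\begin{lemma}[Choice of tolerances]\label{lem:tol}
Let $n\ge1$ and $b>0$. Let $p(\eta)>0$ and $\epsilon(\eta)\ge0$ be functions
with $\epsilon(\eta)\to0$ as $\eta\to0$. Suppose that for all sufficiently
small $0<\eta_1\le\dots\le\eta_n$ there are positive numbers $a_1,\dots,a_n$
with $a_t\ge p(\eta_t)a_{t-1}$ for $t\ge2$, and a policy with expected reward
at least
\[
b\,a_n-\sum_{t<n}\epsilon(\eta_t)a_t .
\]
Then some policy has positive expected reward.
\end{lemma}

\begin{proof}
Fix a small $\eta_n$. For $t=n-1,\dots,1$, choose $\eta_t\le\eta_{t+1}$ with
$\epsilon(\eta_t)\le(b/n)\prod_{j>t}p(\eta_j)$. Each of the $n-1$ subtracted
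terms is then at most $ba_n/n$.
\end{proof}

\section{Infinite-Horizon Models}

Throughout this section, $\alpha\ge0$ is fixed.

\subsection{Reading an Age}

Let $[0,x_F)$ be the interval on which $S>0$. Race an $F$-activity of age $x$
at rate one against an exponential activity of rate $\lambda\in\{1,2\}$. By
\eqref{eq:residual}, the discounted probability that the exponential activity
wins is
\begin{equation}\label{eq:h}
h_\lambda(x)=\frac{\lambda G_\lambda(x)}{S(x)}\in(0,1],
\qquad
G_\lambda(x)=\int_0^\infty e^{-(\lambda+\alpha)u}S(x+u)\,du .
\end{equation}
The function $h_\lambda$ is right-continuous on $[0,x_F)$. Let $Z_\lambda$ be
the closure of its range. This set can be finite for one value of $\lambda$,
which is why we use two.

\begin{lemma}[Non-exponential laws store an interval]\label{lem:range}
If $F$ is not exponential, there are $\lambda\in\{1,2\}$ and a rational
$\zeta>0$ such that $(-\zeta,\zeta)\subseteq Z_\lambda-Z_\lambda$.
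\end{lemma}

\begin{proof}
By the theorem of Steinhaus \cite{Ste}, the difference set of a set of
positive Lebesgue measure contains a neighborhood of zero. Suppose therefore
that $Z_1$ and $Z_2$ are both null. We show that $F$ is exponential.

On $[0,x_F)$, the function $G_\lambda$ is positive and Lipschitz, and
$G_\lambda'=(\lambda+\alpha)G_\lambda-S$ almost everywhere. Hence
\begin{equation}\label{eq:logG}
(\log G_\lambda)'=\lambda+\alpha-\lambda/h_\lambda
\quad\text{almost everywhere.}
\end{equation}
Since $S$ is monotone, $h_\lambda$ is differentiable almost everywhere. If a
function is differentiable at each point of a set and maps that set to a null
set, its derivative vanishes almost everywhere on the set
\cite[Theorem~1]{SV}. Thus $h_1'=h_2'=0$ almost everywhere.

The function $\log(h_1/h_2)=\log(G_1/(2G_2))$ is locally Lipschitz and has
derivative zero almost everywhere, so $h_1=ch_2$ for a constant $c$. By
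\eqref{eq:logG}, the same derivative equals $-1+(2c-1)/h_1$. Therefore
$h_1=2c-1$ almost everywhere, and everywhere by right-continuity.

It follows that $S$ is a constant multiple of $G_1$. Equation~\eqref{eq:logG}
now gives $S(x)=e^{-\mu x}$ on $[0,x_F)$ for a constant $\mu$. If $x_F$ were
finite, then $G_1(x)$ would tend to zero as $x\uparrow x_F$, whereas $S(x)$
would not. Hence $x_F=\infty$ and $F$ is exponential.
\end{proof}

\subsection{Model Structure}

We first describe the computations that our automata check.

\begin{definition}[Linear scheme]
A \emph{linear scheme} $\mathcal G$ of dimension $d\ge3$ consists of:
\begin{itemize}
\item a finite directed multigraph with a nonempty set of start vertices and
a separate terminal vertex without outgoing edges;
\item for each edge $g$, a rational $d\times d$ matrix $B_g$ of Euclidean
operator norm at most $1/2$; and
\item a rational matrix $L$ with $d$ columns, and an integer
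$c_L\ge3(1+\|L\|)^2$.
\end{itemize}
An edge is \emph{final} if it enters the terminal vertex. The \emph{score} of
$g$ is the quadratic form
\begin{equation}\label{eq:score}
R_g(y,z)=-c_L|z-B_gy|^2
+\mathbf 1\{g\text{ is final}\}\bigl((z^{(3)})^2-|Lz|^2\bigr).
\end{equation}
For a start vertex $o$ and $z\in\R^d$, consider the paths $w$ from $o$ to the
terminal vertex. The pair $(o,z)$ is \emph{accepting} if
$|LB_wz|<|(B_wz)^{(3)}|$ for some such path. It is \emph{rejecting} if
$|LB_wz|\ge2|(B_wz)^{(3)}|$ for every such path.
\end{definition}

Multiplying a matrix $B_g$ by a positive scalar affects neither property. We
will therefore specify these matrices up to scaling.

\begin{definition}[Automaton of a scheme]\label{def:aut}
The CSA $\mathcal V(\mathcal G)$ has one exponential activity, called the
\emph{tick}, and $8d$ $F$-activities. The $F$-activities are grouped into
pairs, called \emph{registers}, and the registers form two banks of size
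$2d$. The initial distribution chooses $\lambda\in\{1,2\}$ uniformly, and the
state remembers this choice. Unless stated otherwise, the tick has rate one
and all $F$-activities are paused. The completion of any $F$-activity leads
to an absorbing state with no reward.

The automaton runs in rounds $t=0,1,2,\dots$, which use the banks
alternately.
\begin{enumerate}
\item \emph{Loading.} For $j=1,\dots,2d$ in turn, both activities of register
$j$ of the current bank are reactivated and run at rate one until the tick
completes. Let $x_{t,j}$ be their common age afterwards, and put
\[
z_t^{(j)}=h_\lambda(x_{t,2j-1})-h_\lambda(x_{t,2j}),\qquad 1\le j\le d .
\]

\item \emph{Decision.} The controller assigns an action to the tick, which is
executed when the tick completes. In round $0$ it must select a start vertex,
after which round $1$ begins. In a later round it either stops, which leads
to absorption, or \emph{submits} an edge $g$ leaving the current vertex.
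After a submission, an audit begins with probability $1/2$. Otherwise the
next round begins at the head of $g$, or the automaton is absorbed if $g$ is
final.

\item \emph{Audit.} List the ages of the previous and the current bank as
$x_1,\dots,x_{4d}$, and expand
\[
R_g(z_{t-1},z_t)=\sum_{i,j=1}^{4d}c^g_{ij}\,h_\lambda(x_i)h_\lambda(x_j).
\]
The rational coefficients $c^g_{ij}$ come from the formal expansion of
\eqref{eq:score} and depend only on $\mathcal G$. The automaton picks $(i,j)$
uniformly. It runs the first activity of register $i$ at rate one against the
tick at rate $\lambda$. If the tick wins, it does the same with the second
activity of register $j$. If the tick wins again, it pays $(4d)^2c^g_{ij}$
and is absorbed.
\end{enumerate}
All other rewards are zero.
\end{definition}

The state records only $\lambda$, the current vertex, the position within a
round, the current bank, and the data $g,i,j$ of an audit. The vectors $z_t$
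are used only in the analysis, although the controller can determine them
from the history. The transitions and rates depend only on $d$ and the graph.
The matrices enter only through the rewards.

\subsection{Model Behavior}

The \emph{continuation value} is the optimal expected discounted reward from
the beginning of round $1$, given the history up to that time.

\begin{proposition}\label{prop:scheme}
The automaton $\mathcal V(\mathcal G)$ has an optimal policy. Suppose that
round $0$ has loaded $z_0$ and the start vertex $o$ has been selected.
\begin{enumerate}
\item If $(o,z_0)$ is rejecting, the continuation value is zero.
\item If $\lambda$ and $\zeta$ are as in Lemma~\ref{lem:range},
$|z_0|<\zeta$, and $(o,z_0)$ is accepting, the continuation value is
positive.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:residual}, the state and the ages form a Markov decision process
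with a Borel state space, finitely many actions, and bounded rewards. From
any configuration, absorption occurs within $4d+4$ completions with
probability at least $1/2$. A power of the Bellman operator is therefore a
contraction on the bounded Borel functions that vanish after absorption. Its
fixed point is the value function, and choosing a maximizing action gives an
optimal policy.

Measure time from the beginning of round $1$, and let $\sigma_t$ be the time
at which the decision step of round $t$ begins. An audit reads two distinct
activities, even if $i=j$, and their remaining requirements are independent.
By \eqref{eq:h}, its expected discounted payment is exactly the score. The
tick of the decision step contributes the factor $1/(1+\alpha)$. Thus every
policy has expected reward
\begin{equation}\label{eq:J}
\frac1{2(1+\alpha)}\,\E\sum_t e^{-\alpha\sigma_t}R_{g_t}(z_{t-1},z_t),
\end{equation}
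where the sum is over the rounds in which an edge $g_t$ is submitted. The
scores are bounded and the number of rounds has a geometric tail, so the sum
is integrable.

\emph{Rejecting pairs.} Stopping earns zero. We show that the sum in
\eqref{eq:J} is nonpositive on every run. Scores of non-final edges are
nonpositive, so assume that the submitted path $w=g_1\cdots g_n$ ends in a
final edge. Put $u_t=z_t-B_{g_t}z_{t-1}$ and $z^*=B_wz_0$. Then
\[
|z_n-z^*|^2\le\Bigl(\sum_{t=1}^n2^{t-n}|u_t|\Bigr)^2
\le\frac43\sum_{t=1}^n|u_t|^2 .
\]
Since the pair is rejecting,
\[
|z_n^{(3)}|\le\tfrac12|Lz^*|+|z_n-z^*|
\le\tfrac12|Lz_n|+(1+\|L\|)\,|z_n-z^*| .
\]
Squaring gives $(z_n^{(3)})^2\le|Lz_n|^2+c_L\sum_t|u_t|^2$, that is,
$\sum_tR_{g_t}\le0$. Only the last score can be positive, and it has the
smallest discount factor. Hence the discounted sum is also nonpositive.

\emph{Accepting pairs.} Let $g_1\cdots g_n$ be a path that witnesses
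acceptance, and put $z^*_t=B_{g_t}\cdots B_{g_1}z_0$. Then $|z_t^*|<\zeta$,
so each coordinate of $z^*_t$ lies in $Z_\lambda-Z_\lambda$. By
right-continuity, every neighborhood of a point of $Z_\lambda$ contains
$h_\lambda(x)$ for all $x$ in some nondegenerate subinterval of $[0,x_F)$. A
register is loaded with age $x$ with density $e^{-x}S(x)^2>0$. Thus, for
every $\eta>0$, round $t$ loads a vector within $\eta$ of $z^*_t$ with
positive probability, independently of the past.

Given $\eta_1\le\dots\le\eta_n$, let the policy submit $g_t$ if
$|z_t-z^*_t|\le\eta_t$ and stop otherwise. Put
$a_t=\E[e^{-\alpha\sigma_t}\mathbf 1\{\text{submission in round }t\}]$. Then
$a_1>0$, and $a_t\ge p(\eta_t)a_{t-1}$ for a positive function $p$. A
submitted non-final edge has score at least $-4c_L\eta_t^2$. Since
$R_{g_n}(z^*_{n-1},z^*_n)>0$, the final score exceeds a positive constant
when $\eta_n$ is small. Lemma~\ref{lem:tol}, applied to \eqref{eq:J},
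completes the proof.
\end{proof}

\subsection{Undecidability of Reward Optimization}

From now on, $\K$ denotes a fixed set of positive integers that is
recursively enumerable but not decidable.

\begin{theorem}[Total and discounted rewards]\label{thm:main}
There are a finite CSA with one exponential activity, $24$ $F$-activities,
and processing rates in $\{0,1,2\}$, and a computable sequence of reward
functions $r_1,r_2,\dots$, with the following property. For every
non-exponential law $F$ on $(0,\infty)$ and every $\alpha\ge0$, the value
$V_\alpha$ under $r_k$ is positive if $k\in\K$ and zero otherwise. In
particular, the threshold problem for $V_\alpha$ is undecidable for every
such $F$ and $\alpha$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pcp} to $\K$. Define a scheme of dimension $3$ with a
start vertex $o$, a middle vertex, and a terminal vertex. The edge from $o$
to the middle vertex carries the map $z\mapsto z^{(3)}v_k$. The middle vertex
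has loops carrying $A_1,\dots,A_m$ and a final edge carrying the identity.
Put $Lz=2(z^{(1)}-z^{(2)})$. The graph does not depend on $k$, so neither
does the automaton. Let $r_k$ be its reward function.

Along a path to the terminal vertex, $z$ is mapped to a positive multiple of
$z^{(3)}A_wv_k=z^{(3)}(y_1,y_2,1)$, where $w$ lists the loops used. If
$k\notin\K$, then $|y_1-y_2|\ge1$ for all $w$. Every pair $(o,z)$ is then
rejecting, and $V_\alpha=0$.

If $k\in\K$, every pair $(o,z)$ with $z^{(3)}\ne0$ is accepting. With
positive probability, the initial distribution selects the $\lambda$ of
Lemma~\ref{lem:range} and round $0$ loads a vector with $z_0^{(3)}\ne0$ and
$|z_0|<\zeta$. The continuation value is positive on this event and
nonnegative elsewhere. Hence $V_\alpha>0$.
\end{proof}

\begin{corollary}
Let $F$ be a non-exponential law on $(0,\infty)$. For CSAs over $F$, with
pausing allowed:
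\begin{enumerate}
\item it is undecidable whether some policy reaches a given state with
probability greater than $1/2$;
\item no algorithm approximates $V_\alpha$ within a constant multiplicative
factor; and
\item for rational $\alpha>0$, no algorithm converts a CSA with rewards into
a finite CTMDP with rational data and the same optimal discounted value.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, take $\alpha=0$ and scale $r_k$ into $[-1,1]$. Every
run is absorbed almost surely, and rewards are paid only on absorption. Let
an absorbing transition with reward $y$ lead to the target with probability
$(1+y)/2$ and to another absorbing state otherwise. The optimal probability
is $(1+V_0)/2$. An algorithm as in the second or third statement would decide
whether $V_\alpha>0$.
\end{proof}

\begin{remark}
For a phase-type law with rational parameters, phase expansion does produce a
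finite CTMDP. That CTMDP lets the controller observe the phases. The third
statement shows that no effective modification of the expansion recovers the
value for a controller that cannot observe them.
\end{remark}

\subsection{Computability of Optimal Policies}

Theorem~\ref{thm:main} does not exclude that each single instance has a
computable optimal policy. To exclude this, we move the input $k$ from the
rewards into the random ages of round $0$.

\begin{theorem}[Noncomputability of optimal policies]\label{thm:policy}
There are a finite CSA with one exponential activity, $32$ $F$-activities,
and processing rates in $\{0,1,2\}$, and one reward function, with the
following property. For every computable non-exponential law $F$ on
$(0,\infty)$ and every rational $\alpha\ge0$, some policy attains $V_\alpha$,
but no computable policy does.
\end{theorem}

\begin{proof}
Let $\K_1$ and $\K_2$ be disjoint recursively enumerable sets of positive
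integers that no decidable set separates \cite{Rog}.

\emph{The scheme.} We use dimension $4$ and two start vertices $o_1,o_2$. The
part of the graph that starts at $o_j$ uses the data of Lemma~\ref{lem:pcp}
for $\K_j$. Its paths consist of the following, in order:
\begin{itemize}
\item an edge carrying $z\mapsto(z^{(3)}v,z^{(4)})$;
\item any number of loops carrying $A_{\rm in}\oplus2$;
\item an edge carrying $A_{\rm end}A_{\rm in}\oplus2$;
\item any number of loops carrying $A_1\oplus1,\dots,A_m\oplus1$; and
\item a final edge carrying the identity.
\end{itemize}
Here $\oplus$ denotes a block-diagonal sum. Put
$Lz=\bigl(2(z^{(1)}-z^{(2)}),\,5(z^{(4)}-z^{(3)})\bigr)$. The automaton of
this scheme has an optimal policy by Proposition~\ref{prop:scheme}.

Fix $F$ and $\alpha$, take $\lambda$ and $\zeta$ from Lemma~\ref{lem:range},
and define the nonempty open sets
\[
O_k=\{z\in\R^4:|z|<\zeta,\ z^{(3)}\ne0,\ 0.9<2^kz^{(4)}/z^{(3)}<1.1\}.
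\]
A path that applies $A_{\rm in}$ exactly $k'$ times maps $z\in O_k$ to a
nonzero multiple of $(y_1,y_2,1,y_4)$, where $(y_1,y_2,1)=A_wv_{k'}$ and
$y_4=2^{k'}z^{(4)}/z^{(3)}$. If $k'\ne k$, then $5|y_4-1|>2$. If $k'=k$, then
$5|y_4-1|<1/2$. So $(o_j,z)$ is accepting if $k\in\K_j$ and rejecting
otherwise. Consequently, if $k\in\K_j$ and $z_0\in O_k$, the vertex $o_j$ has
positive continuation value and the other start vertex has value zero. An
optimal policy must select $o_j$ almost surely on this event.

\emph{Locating the sets $O_k$.} Before a start vertex is selected, the
controller has no choices. For the fixed $\lambda$, the history is described
by the eight times $x_{0,1},\dots,x_{0,8}$ between completions. These have
positive density on $[0,x_F)^8$.

Since $F$ is computable, so is the Lipschitz function
\[
G_\lambda(x)=\frac1{\lambda+\alpha}\,
\E\max\{0,1-e^{-(\lambda+\alpha)(X-x)}\}.
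\]
Expectations of piecewise linear ramp functions give upper and lower bounds
for $S$ on any dyadic interval. These bounds converge as the interval shrinks
to a continuity point of $S$. Call a dyadic box \emph{certified for $k$} if
the resulting bounds prove that it lies in $[0,x_F)^8$ and that $z_0\in O_k$
throughout it. Certified boxes can be enumerated uniformly in $k$. By
right-continuity, the values of $h_\lambda$ at continuity points of $S$ are
dense in $Z_\lambda$. Hence some vector of continuity points yields
$z_0\in O_k$, and a certified box exists for every $k$.

\emph{Separation.} Suppose that a Turing machine implements an optimal
policy. Given $k$, search for a box certified for $k$, a dyadic sub-box, and
a finite string of random bits, such that the machine selects a start vertex
after reading only the digits fixed by the sub-box and these bits. The search
terminates, since certified boxes have positive probability and the machine
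halts almost surely. Let $o_{j(k)}$ be the selected vertex. The policy makes
this selection on an event of positive probability on which $z_0\in O_k$.
Therefore $j(k)=1$ on $\K_1$ and $j(k)=2$ on $\K_2$. The computable function
$j$ separates the two sets, a contradiction.
\end{proof}

\section{Finite-Horizon Models}

We now consider unit-rate automata and the finite-interval reward of
\cite{Mov}. Fix $T>0$ and assume that $F$ does not have constant hazard rate
on $[0,T)$. By this we mean that
\begin{equation}\label{eq:hyp}
\text{there is no $\mu\ge0$ such that $S(x)=e^{-\mu x}$ for all }x\in[0,T).
\end{equation}
Every non-exponential law satisfies \eqref{eq:hyp} for all sufficiently large
$T$. If \eqref{eq:hyp} fails, every unit-rate CSA over $F$ evolves as a
Markovian one before time $T$.

\subsection{Reading a Starting Time}

Let $\Phi$ be the set of rational polynomials $\varphi(y)$ such that
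$\varphi(0)=0$ and $y^2(1-y)^2$ divides $\varphi'(y)$. Let
$\varphi_0(y)=\int_0^yu^2(1-u)^2\,du$. Write $[y]=\min\{1,\max\{0,y\}\}$. For
an activity started at time $s$ and examined at time $\sigma<T$, define
\[
I_\varphi(\sigma,s)=
\E\,\varphi\Bigl(\Bigl[\frac{s+X-\sigma}{T-\sigma}\Bigr]\Bigr).
\]
Note that $I_{\varphi_0}(\sigma,s)>0$ whenever $S(\sigma-s)>0$.

\begin{lemma}[A smooth reading]\label{lem:smooth}
There are $\varphi\in\Phi$ and constants $\beta\ne0$, $\Lambda>0$, and
$\delta\in(0,T)$ such that $H=I_\varphi/I_{\varphi_0}$ is continuously
differentiable near the triangle $0\le s\le\sigma\le\delta$ and satisfies
\begin{equation}\label{eq:slope}
e^{-\Lambda\sigma}\le\partial_sH(\sigma,s)/\beta\le e^{\Lambda\sigma}
\end{equation}
on that triangle.
\end{lemma}

\begin{proof}
For $\varphi\in\Phi$, the function $y\mapsto\varphi([y])$ is $C^2$ on $\R$,
and its derivatives vanish outside $[0,1]$. Near $(\sigma,s)=(0,0)$, the
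first two derivatives of the integrand of $I_\varphi$ are therefore bounded
uniformly in $X$. Hence $I_\varphi$ and $I_\varphi/I_{\varphi_0}$ are $C^2$
near $(0,0)$. With $g(x)=\varphi'(x/T)/T$, we have
\[
I_\varphi(0,0)=\int_0^Tg(x)S(x)\,dx,
\qquad
\partial_sI_\varphi(0,0)=\int_{(0,T)}g\,dF .
\]

Suppose that $\partial_s(I_\varphi/I_{\varphi_0})$ vanishes at $(0,0)$ for
all $\varphi\in\Phi$. Put
$\mu=\partial_sI_{\varphi_0}(0,0)/I_{\varphi_0}(0,0)\ge0$. The finite signed
measure
\[
x^2(T-x)^2\bigl(dF(x)-\mu S(x)\,dx\bigr)
\]
on $[0,T]$ then annihilates all polynomials, so it is zero. Thus
$dF=\mu S\,dx$ on $(0,T)$. Since $S(0)=1$, this contradicts \eqref{eq:hyp}.

Choose $\varphi$ with $\beta=\partial_sH(0,0)\ne0$. The function
$\log(\partial_sH/\beta)$ is $C^1$ near the origin and vanishes there. This
gives \eqref{eq:slope}.
\end{proof}

Differences of $H$ thus measure time intervals up to a small relative error.
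We need an undecidable problem that tolerates such errors.

\begin{lemma}[Encoding with a gap]\label{lem:gap}
Let $d=19$. From $k$ one can compute rational column-stochastic $d\times d$
matrices $M_1,\dots,M_{m+1}$, a rational probability vector $\bar v$, and
linear forms $f_+,f_-$ with rational coefficients in $[0,1]$, where $m$ is
independent of $k$, such that:
\begin{enumerate}
\item if $k\notin\K$, then $f_+(M_w\bar v)\le f_-(M_w\bar v)$ for all words
$w$;
\item if $k\in\K$, the ratio $f_+(M_w\bar v)/f_-(M_w\bar v)$ is unbounded
over words $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:pcp} for $\K$. There are linear forms on $\R^9$, with
coefficients in $[0,1]$, such that for $\xi=(y_1,y_2,1)$,
\[
f_+(\xi\otimes\xi)=\tfrac14+y_1y_2,
\qquad
f_-(\xi\otimes\xi)=\tfrac12(y_1^2+y_2^2).
\]
For positive integers $y_1,y_2$, both values are positive. The first is
larger if $y_1=y_2$ and smaller otherwise.

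Work in $\R^9\oplus\R^9$, starting from $v_k\otimes v_k$ in both blocks.
Apply $f_+$ to the first block and $f_-$ to the second. A letter $i\le m$
acts by $A_i\otimes A_i$ on both blocks. The letter $m+1$ acts by
\[
(\xi_+,\xi_-)\mapsto
\bigl(f_+(\xi_+)\,v_k\otimes v_k,\ f_-(\xi_-)\,v_k\otimes v_k\bigr).
\]
Split a word at the occurrences of $m+1$. Its ratio $f_+/f_-$ is the product
of the ratios of the pieces. If $k\notin\K$, all factors are less than one.
If $k\in\K$, a piece with ratio greater than one can be repeated.

Finally, divide all matrices by a common integer so that their column sums
are at most one. Add an absorbing coordinate that receives the deficits and
is ignored by $f_\pm$, and normalize the initial vector. The ratios do not
change.
\end{proof}

We also put $M_0=\bar v\,\mathbf 1^{\mathsf T}$, which is column-stochastic.

\subsection{Model Structure}

We first fix the constants. Let $D=4d+2=78$ and $\gamma=1/128$. Let $N$ bound
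the degrees of $\varphi$ and $\varphi_0$. Write these polynomials in the
Bernstein basis,
\begin{equation}\label{eq:bern}
\varphi(y)=\sum_{j=0}^Nb_\varphi(j)\binom Njy^j(1-y)^{N-j},
\end{equation}
and likewise for $\varphi_0$. The coefficients are rational, and
$b_\varphi(0)=b_{\varphi_0}(0)=0$.

Let $\kappa(\sigma)$ be the probability that each of $D$ independent Poisson
processes of rate $1/(D+1)$ has exactly $N$ points in $(\sigma,T]$. For
starting times $s_0,\dots,s_{2d}\in[0,\sigma]$ with $S(\sigma-s_i)>0$, put
\begin{equation}\label{eq:omega}
\omega=\kappa(\sigma)\prod_{i=0}^{2d}
\Bigl(\frac{I_{\varphi_0}(\sigma,s_i)}{S(\sigma-s_i)}\Bigr)^2>0 .
\end{equation}
As $\sigma\to0$, this weight tends to a positive limit, uniformly in the
$s_i$. Decrease $\delta$ so that
\begin{equation}\label{eq:delta}
S(\delta)>0,\qquad e^{16\Lambda\delta}\le2,\qquad
\sup_{\sigma\le\delta}\omega\le2\inf_{\sigma\le\delta}\omega .
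\end{equation}
In particular, $e^{\Lambda\delta}<1.1$. Choose a rational $\vartheta$ such
that the decreasing function
\[
\psi(\sigma)=\vartheta-e^{-(T-\sigma)/(D+1)}
\]
satisfies $\psi(0)>0\ge\psi(\delta)$. Then $\psi\le1$. For a letter $i$,
marked as final or non-final, a real number $\chi$, and $z',z\in\R^d$, define
\begin{equation}\label{eq:score2}
R_i^\chi(z',z)=-128d\,|z-4M_iz'|^2
+\mathbf 1\{\text{final}\}\bigl(\chi f_+(z)^2-8f_-(z)^2\bigr).
\end{equation}

\begin{definition}[The unit-rate automaton]\label{def:unit}
The automaton has an exponential tick and $2d+1$ registers, each consisting
of two $F$-activities. All rates equal one.
\begin{enumerate}
\item \emph{Loading.} At time $0$, and at each tick outside an audit, both
activities of one register are activated. Once all registers are in use, the
oldest is reactivated. The completion of an $F$-activity outside an audit
leads to absorption. Each round $t=0,1,2,\dots$ consists of $d$ consecutive
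intervals between ticks. Let $\Delta_t\in\R^d$ list their lengths, and let
$\sigma_t$ be the time at which the round ends.

\item \emph{Decision.} At time $\sigma_t$, for $t\ge1$, the controller
assigns an action to the tick. It either stops or submits a letter $i_t$,
marked as final or non-final. We require $i_1=0$, and $1\le i_t\le m+1$ for
$t\ge2$. The action is executed at the next tick. Stopping leads to
absorption. A submission \emph{passes} with probability $\gamma$. That tick
is then the first tick of round $t+1$, or leads to absorption if the
submission was final. With probability $1-\gamma$, it is the first tick of an
audit.

\item \emph{Audit.} No $F$-activity is activated, and each one is disabled
when it completes. There are $D+1$ \emph{channels}: one for each
$F$-activity, and a spare one. Each tick of the audit, including the first,
is assigned to a channel uniformly and independently. The state records the
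submission and the number of ticks in each channel, capped at $N+1$. For each
$F$-activity $a$, it also records the number $J_a$ of ticks that its channel
received before $a$ completed, with the same cap.
\end{enumerate}
\end{definition}

This automaton is finite and independent of $k$. To define its rewards,
number the registers $0,\dots,2d$ by starting time, and write $(j,1)$ and
$(j,2)$ for the activities of register $j$. Let $H_0,\dots,H_{2d}$ be formal
variables. Let $z'$ list the first $d$ and $z$ the last $d$ of the
differences $H_j-H_{j-1}$. For the submitted letter $i$, expand
\[
R_i^\chi(z',z)=\sum_{j,l=0}^{2d}c_{jl}(\chi)H_jH_l,
\]
with coefficients that are affine in $\chi$. In an audit state in which the
channel of every $F$-activity has exactly $N$ ticks, put
\begin{equation}\label{eq:W}
W=\sum_{j,l}c_{jl}(\vartheta-\iota)\,
b_\varphi(J_{(j,1)})\,b_\varphi(J_{(l,2)})
\prod_{a\ne(j,1),(l,2)}b_{\varphi_0}(J_a),
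\end{equation}
where $\iota=1$ if the spare channel is empty and $\iota=0$ otherwise. Put
$W=0$ in all other states. A transition from $q$ to $q'$ has reward
$W(q')-W(q)$. These rewards are rational and computable from $k$. The reward
accumulated up to time $T$ is the value of $W$ at time $T$.

\subsection{Model Behavior}

Suppose that $\sigma_t<T$, and let $s_0<\dots<s_{2d}=\sigma_t$ be the
starting times of the registers at that moment. Let $z'_t$ list the first $d$
and $z_t$ the last $d$ of the numbers
\[
\bigl(H(\sigma_t,s_j)-H(\sigma_t,s_{j-1})\bigr)/\beta,\qquad1\le j\le2d .
\]
These vectors are measurements of $\Delta_{t-1}$ and $\Delta_t$. By
\eqref{eq:slope}, if $\sigma_t\le\delta$, then
\begin{equation}\label{eq:measure}
z'_t=\Gamma'_t\Delta_{t-1},\qquad z_t=\Gamma_t\Delta_t,
\end{equation}
where $\Gamma_t$ and $\Gamma'_t$ are diagonal with entries in
$[e^{-\Lambda\sigma_t},e^{\Lambda\sigma_t}]$. Each entry is an average of
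$\partial_sH/\beta$ over an interval. The entries therefore extend
continuously to configurations in which some intervals have length zero.

Let $\omega_t$ be the weight \eqref{eq:omega} at time $\sigma_t$, and put
$R_t=R_{i_t}^{\psi(\sigma_t)}(z'_t,z_t)$. Let $\E^\circ$ denote expectation
for the process in which every submission passes.

\begin{proposition}\label{prop:unit}
Under every policy, the expected reward accumulated up to time $T$ is
\begin{equation}\label{eq:J2}
(1-\gamma)\beta^2\;\E^\circ\sum_t\gamma^{t-1}\omega_tR_t ,
\end{equation}
where the sum is over the rounds with $\sigma_t<T$ in which a letter is
submitted.
\end{proposition}

\begin{proof}
The choice between passing and auditing is an independent coin, so we may
imagine it tossed at time $\sigma=\sigma_t$, just after the submission.
Condition on the history and on the outcome ``audit''. Assign all ticks after
$\sigma$ to channels and evaluate \eqref{eq:W} at time $T$. This gives the
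actual reward even if some $F$-activity $a$ completes before the first tick.
In that case the automaton is absorbed with reward zero, and \eqref{eq:W}
also vanishes because $J_a=0$.

The channels are independent Poisson processes of rate $1/(D+1)$, and they
are independent of the remaining requirements. Hence
$\E(\vartheta-\iota)=\psi(\sigma)$. With probability $\kappa(\sigma)$, the
channels of the $F$-activities all have exactly $N$ ticks in $(\sigma,T]$.
Given this event, their ticks are independent and uniform. For an activity
$a$ with starting time $s$ and requirement $X$, the count $J_a$ is then
binomial with parameters $N$ and $[(s+X-\sigma)/(T-\sigma)]$. By
\eqref{eq:residual}, \eqref{eq:bern}, and $\varphi(0)=0$,
\[
\E\,b_\varphi(J_a)=I_\varphi(\sigma,s)/S(\sigma-s),
\]
and likewise for $\varphi_0$. The counts $J_a$ are independent, so the audit
has expected reward
\[
\omega_t\sum_{j,l}c_{jl}(\psi(\sigma))H(\sigma,s_j)H(\sigma,s_l)
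=\beta^2\omega_tR_t .
\]
This quantity is bounded in absolute value by $\max|W|$. An audit in round
$t$ requires $t-1$ passes followed by the outcome ``audit''. Summing over $t$
gives \eqref{eq:J2}.
\end{proof}

\subsection{Undecidability of Reward Optimization}

\begin{theorem}[Finite horizon and unit rates]\label{thm:finite}
Let $T>0$, and let $F$ be a law on $(0,\infty)$ that satisfies
\eqref{eq:hyp}. There are a finite unit-rate CSA with one exponential
activity and $78$ $F$-activities, and a computable sequence of reward
functions $r_1,r_2,\dots$, such that $V^T$ under $r_k$ is positive if
$k\in\K$ and zero otherwise. In particular, the threshold problem for $V^T$
is undecidable for unit-rate CSAs over $F$.
\end{theorem}

\begin{proof}
We use the automaton of Definition~\ref{def:unit} and the rewards defined
after it. They depend on $F$ and $T$ only through the finite data $N$,
$\varphi$, and $\vartheta$. Stopping earns zero, so $V^T\ge0$.

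\emph{The case $k\notin\K$.} We show that the sum in \eqref{eq:J2} is
nonpositive on every run. All its terms are nonpositive unless there is a
final submission in some round $n$ with $\psi(\sigma_n)>0$. Assume this. Then
$\sigma_n<\delta$, so \eqref{eq:measure} holds in rounds $1,\dots,n$, and all
measured vectors are nonnegative. Put
\[
u_t=z_t-4M_{i_t}z'_t,\qquad U=\sum_{t=1}^n8^{n-t}|u_t|_1 .
\]
We claim that
\begin{equation}\label{eq:claim}
f_+(z_n)\le2f_-(z_n)+4U .
\end{equation}

To prove this, we may assume $4U<f_+(z_n)$. Since
$f_+(z_n)\le|z_n|_1\le1.1\delta$, it follows that
$|u_t|_1\le2^{t-n}\delta/2$. Let $\ell_t=|\Delta_t|_1$. A column-stochastic
matrix preserves the $\ell_1$ norm of a nonnegative vector, so
\[
\ell_{t-1}\le1.1\,|z'_t|_1
\le\tfrac{1.1}4\bigl(1.1\,\ell_t+|u_t|_1\bigr)
\le\tfrac13\bigl(\ell_t+|u_t|_1\bigr).
\]
Starting from $\ell_n\le\delta$, backward induction gives
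$\ell_t\le2^{t-n}\delta$ for $0\le t\le n$. Hence
$\sigma_t\le2^{t-n+1}\delta$ and $\sum_{t=1}^n\sigma_t\le4\delta$.

By \eqref{eq:measure},
\[
z_1=4|z'_1|_1\,\bar v+u_1,\qquad
z_t=4M_{i_t}\Gamma'_t\Gamma_{t-1}^{-1}z_{t-1}+u_t\quad(t\ge2).
\]
The diagonal entries of $\Gamma'_t\Gamma_{t-1}^{-1}$ lie in
$[e^{-2\Lambda\sigma_t},e^{2\Lambda\sigma_t}]$. Let $z^*$ be the result of
this recurrence at $t=n$, with the same matrices but with all $u_t$ replaced
by zero. Each matrix in the recurrence has $\ell_1$ operator norm at most
$8$, so $|z_n-z^*|_1\le U$. Put $w=i_2\cdots i_n$ and $c=4^n|z_1'|_1$. Since
all the matrices are nonnegative,
\[
e^{-8\Lambda\delta}c\,M_w\bar v\le z^*\le e^{8\Lambda\delta}c\,M_w\bar v
\]
in each coordinate. Lemma~\ref{lem:gap} and \eqref{eq:delta} give
$f_+(z^*)\le2f_-(z^*)$. Therefore $f_+(z_n)\le2f_-(z_n)+3U$, which proves
\eqref{eq:claim}.

Since $64\gamma=1/2$, the Cauchy--Schwarz inequality gives
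$U^2\le2d\sum_t\gamma^{t-n}|u_t|^2$. Squaring \eqref{eq:claim}, we obtain
\[
f_+(z_n)^2\le8f_-(z_n)^2+64d\sum_{t=1}^n\gamma^{t-n}|u_t|^2 .
\]
Finally, $\omega_t\ge\omega_n/2$ and $\psi\le1$, so
\[
\sum_{t=1}^n\gamma^{t-1}\omega_tR_t\le\gamma^{n-1}\omega_n
\Bigl(f_+(z_n)^2-8f_-(z_n)^2-64d\sum_{t=1}^n\gamma^{t-n}|u_t|^2\Bigr)\le0 .
\]
Thus $V^T=0$.

\emph{The case $k\in\K$.} By Lemma~\ref{lem:gap}, there is a word
$w=i_2\cdots i_n$ with
\begin{equation}\label{eq:word}
\psi(0)f_+(M_w\bar v)^2>8f_-(M_w\bar v)^2 .
\end{equation}
Put $i_1=0$ and mark only round $n$ as final. We first construct nonnegative
target vectors $\Delta^*_0,\dots,\Delta^*_n$ for which every $u_t$ is exactly
zero.

Let $\varepsilon>0$ satisfy $\sum_{t=0}^n8^t\varepsilon<\delta$, and put
$\Delta^*_0=(\varepsilon/d)\mathbf 1$. Suppose that $\Delta^*_j$ has been
chosen for $j<t$, with $|\Delta^*_j|_1\le8^j\varepsilon$. The matrices
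$\Gamma_t$ and $\Gamma'_t$ are continuous functions of a candidate $\Delta$
for round $t$. The map
\[
\Delta\mapsto4\,\Gamma_t(\Delta)^{-1}M_{i_t}\Gamma'_t(\Delta)\Delta^*_{t-1}
\]
sends the simplex $\{\Delta\ge0:|\Delta|_1\le8^t\varepsilon\}$ continuously
into itself, because $4\cdot1.1^2<8$. By Brouwer's theorem it has a fixed
point $\Delta^*_t$, and this choice gives $u_t=0$.

At the targets, $R_t=0$ for $t<n$. As $\varepsilon\to0$, all diagonal
matrices tend to the identity, so $z_n/(4^n\varepsilon)\to M_w\bar v$. Also
$\psi(\sigma_n)\to\psi(0)$. By \eqref{eq:word}, we can fix $\varepsilon$ so
that $R_n>0$ at the targets.

Given small $\eta_1\le\dots\le\eta_n$, let the policy submit $i_t$ if
$|\Delta_t-\Delta^*_t|\le\eta_t$ and stop otherwise. In round $1$ it also
requires $|\Delta_0-\Delta^*_0|\le\eta_1$. All submissions then occur before
time $\delta$. Put
$a_t=\gamma^{t-1}\E^\circ\mathbf 1\{\text{submission in round }t\}$.

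Intervals between ticks have positive density on $(0,\infty)$, so they
approximate any nonnegative target with positive probability. Given these
intervals, each of the finitely many $F$-activities used in the round
survives it with probability at least $S(\delta)$, independently of the
others. Hence $a_1>0$, and $a_t\ge p(\eta_t)a_{t-1}$ for a positive function
$p$.

The weights $\omega_t$ are bounded above and away from zero by
\eqref{eq:delta}, and $R_t$ is continuous in $(\Delta_0,\dots,\Delta_t)$. So
$|\omega_tR_t|$ tends to zero uniformly with $\eta_t$ for $t<n$, while
$\omega_nR_n$ exceeds a positive constant when $\eta_n$ is small.
Lemma~\ref{lem:tol}, applied to \eqref{eq:J2}, gives $V^T>0$.
\end{proof}

\begin{remark}
The horizon is used through $\psi$, which withholds the bonus unless the
whole computation took less than $\delta$ units of time. Without it, an old
activity could produce the same reading as a young one, and
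\eqref{eq:measure} could fail on a run that collects the bonus.
\end{remark}

\section{Conclusion}

The CTMDP projection of \cite{Mov} marks the boundary of exact optimization
for controlled stochastic automata, when models are classified by their
activity-time laws. Adding any one non-exponential law on $(0,\infty)$ to the
exponential law makes the total and discounted threshold problems undecidable
if activities may be paused. If the added law is computable, there is also an
instance in which no computable policy is optimal. Over a finite horizon,
undecidability holds at unit rates as soon as the hazard rate is not constant
before the horizon.

Several questions remain open here. Our proofs do not cover total or
discounted rewards at unit rates, and we have not determined the least number
of non-exponential activities that is needed. The positive values in our
reductions can be extremely small, so the results are compatible with
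approximation and learning to a prescribed additive error. Synthesis methods
for non-Markovian networks must aim at guarantees of that kind, or restrict
the structure of the network or the information given to the policy.

\section*{AI Assistance Statement}

This paper was written by Claude, an AI system developed by Anthropic.

\end{document}
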